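# EXZO: EXACT ZEROTH-ORDER LANGEVIN DYNAMICS AND A CHARACTERIZATION OF GLOBALLY CONSISTENT UPDATE RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order Langevin dynamics (ZOLD) adds Gaussian noise to a forward-only gradient step in order to reach global minima. We determine which update rules achieve this goal. Take a nondegenerate, memoryless descent rule that turns one bounded stochastic gradient into a random step, and let the scale of its steps tend to zero. We prove that it has invariant laws concentrating on the global minimizers of every smooth periodic loss if and only if it preserves a Gibbs measure *exactly*, at every step size and for every law of the gradient noise. No rule with additive Gaussian noise qualifies. In particular, for each fixed product of step size and inverse temperature, ZOLD selects a non-global minimum of some smooth loss.

Exact rules nevertheless exist, and one of them is a plain zeroth-order SGD method. EXZO makes two forward passes on one minibatch, rounds their difference to a random sign, and takes a step of exponentially distributed length. It has no discretization bias and admits the largest step size that any exact rule can have. When annealed, it converges to the flattest global minimizers. A variant handles unbounded gradients with exponentially small bias, and its guarantees are dimension-free for Lipschitz losses with weight decay.

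## 1 INTRODUCTION

Zeroth-order (ZO) optimizers such as MeZO (Malladi et al., 2023) fine-tune large models without backpropagation. They iterate

$$\theta_{k+1}=\theta_k-\lambda\widetilde G_{k+1},\tag{1}$$

where $\widetilde G_{k+1}$ estimates the gradient from loss values. Anonymous (2026) argue that no choice of estimator lets this *ZO-SGD family* explore the loss globally. They propose ZOLD,

$$\theta_{k+1}=\theta_k-\lambda\widetilde G_{k+1}+\sqrt{2\lambda\beta^{-1}}\,\xi_{k+1},\qquad \xi_{k+1}\sim\mathcal N(0,I_d),\tag{2}$$

and prove that it approximates a Gibbs measure concentrated on global flat minima.

That guarantee treats the noise of the estimator as an error to be suppressed. It requires $\lambda$ to be smaller than a power of the mixing rate, which can be exponentially small in $\beta$. The accompanying experiments use $\lambda\beta\ge10$. This leaves a basic question open: which rules find global minima when their own noise is not negligible?

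We answer it for rules that use one minibatch per step. Global consistency forces the rule to be an exact sampler. Adding Gaussian noise makes exactness impossible, whereas a suitable estimator in (1) achieves it.

Table 1: Samplers that use minibatches. **Memoryless**: the state is $\theta$ alone. **Fixed cost**: every step uses a fixed number of samples. **Exact**: the Gibbs measure is invariant.

| Algorithm | Zeroth-order | Memoryless | Fixed cost | Exact |
|---|---|---|---|---|
| ZOLD (Anonymous, 2026) | ✓ | ✓ | ✓ | × |
| Proximal sampler (Gopi et al., 2022) | ✓ | ✓ | × | × |
| TunaMH (Zhang et al., 2020) | ✓ | ✓ | × | ✓ |
| Zig-Zag (Bierkens et al., 2019) | × | × | ✓ | ✓ |
| EXZO (this paper) | ✓ | ✓ | ✓ | ✓ |

Our contributions are the following.

- We prove that a one-minibatch rule is globally consistent if and only if it is an exact Gibbs sampler, and we describe all such rules (Theorem 4.6).
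- We deduce that, at fixed $\lambda\beta$, no regular rule of the form (2) is globally consistent, whatever fixed number of minibatches it uses. ZOLD fails even on a full-batch loss (Corollary 4.7).
- We construct EXZO, a method of the form (1) that converges geometrically to the Gibbs measure of the smoothed loss. Its step size depends neither on the accuracy nor on the mixing rate (Theorem 4.4). Theorem 4.5 treats unbounded gradients and weight decay.
- We prove that annealed EXZO, under the smoothing–temperature coupling of ZOLD, selects the flattest global minimizers (Corollary 4.8).

The invariance argument is related to piecewise deterministic samplers. Appendix A explains this connection and reviews other work.

## 2 PRELIMINARIES

**Notation.** We write $\mathcal L(Y)$ for the law of $Y$, $[g]$ for the point mass at $g$, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The open ball of radius $r$ about the origin is $B_r$. In Sections 4.2 and C, $c>0$ denotes a universal constant.

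### 2.1 SMOOTHING AND FLAT MINIMA

The loss is $u(\theta)=\mathbb E[U(\theta,X)]$. Throughout, $U(\cdot,x)$ is locally Lipschitz with $\|\nabla U(\theta,x)\|\le K_0(x)(1+\|\theta\|)$ and $\mathbb E K_0(X)<\infty$. For $\eta>0$ and $Z\sim\mathcal N(0,I_d)$, set

$$u_\eta(\theta)=\mathbb E[u(\theta+\eta Z)],\qquad \pi_{\beta,\eta}\propto e^{-\beta u_\eta}.$$

For smooth $u$, the flatness-biased target of Bruno et al. (2026) and Anonymous (2026) is

$$\pi^\star_{\beta,\eta}\propto e^{-\beta v},\qquad v=u+\tfrac{\eta^2}{2}\operatorname{tr}\nabla^2u.$$

If $u$ has bounded fourth derivatives, Taylor's theorem gives $\sup|u_\eta-v|=O(\eta^4)$.

### 2.2 FUNCTIONAL INEQUALITIES

The Poincaré constant $C_{\rm P}$ and the log-Sobolev constant $C_{\rm LS}$ of a measure $\pi$ are the best constants in

$$\operatorname{Var}_\pi f\le C_{\rm P}\int\|\nabla f\|^2d\pi,\qquad \operatorname{Ent}_\pi f^2\le2C_{\rm LS}\int\|\nabla f\|^2d\pi.$$

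## 3 THE EXZO FRAMEWORK

### 3.1 VANILLA EXZO

At each iteration, draw independently:

- a data sample $X$ and a Gaussian vector $Z\sim\mathcal N(0,I_d)$;
- a direction $w$, uniform on the unit sphere;
- a radius $\zeta$, distributed as the length of a standard Gaussian vector in $\mathbb R^3$;
- a length $T$, exponential with mean one.

Put $Z^\perp=Z-\langle Z,w\rangle w$. Two forward passes give

$$D=\frac{U(\theta_k+\eta Z^\perp+\eta\zeta w,X)-U(\theta_k+\eta Z^\perp-\eta\zeta w,X)}{2\eta\zeta}.\tag{3}$$

By Lemma B.1, $\mathbb E[D\mid\theta_k,w]=\langle w,\nabla u_\eta(\theta_k)\rangle$. With $s=\sqrt{d\lambda/\beta}$, draw a sign $S$ and update:

$$\mathbb P(S=\pm1)=\frac{1\pm s\beta D}{2},\qquad \theta_{k+1}=\theta_k-s\,T\,S\,w.\tag{4}$$

**Remark 3.1.** *Update (4) is (1) with $\widetilde G=\sqrt{d/(\lambda\beta)}\,TSw$. This estimator is unbiased for $\nabla u_\eta$ and involves $\lambda$ and $\beta$ only through $\lambda\beta$. Once the estimator is fixed, the learning rate alone sets the temperature.*

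### 3.2 EXZO WITH WEIGHT DECAY (WD-EXZO)

For $a>0$, let

$$\pi^a\propto\exp\big(-\beta u_\eta(\theta)-\beta a\|\theta\|^2/2\big),\qquad \sigma^2=1/(a\beta).$$

Fix $s\in(0,1]$. Draw $\xi\sim\mathcal N(0,I_d)$ and compute (3) with $w=\xi/\|\xi\|$. Let $S$ be a sign whose mean is $s\beta\sigma\|\xi\|D$ clipped to $[-\frac12,\frac12]$. The update is

$$\theta_{k+1}=\cos(sT)\,\theta_k-\sigma\sin(sT)\,S\,\xi.\tag{5}$$

If the clipping is ignored, its mean is $\theta_k-\lambda(\nabla u_\eta(\theta_k)+a\theta_k)$ with $\lambda=s^2/(a(1+s^2))$.

## 4 THEORETICAL ANALYSIS

### 4.1 ASSUMPTIONS

The first assumption is used for EXZO and the second for WD-EXZO.

**Assumption 4.1 (Lipschitz losses).** *Each $U(\cdot,x)$ is $G$-Lipschitz. The domain is either $\mathbb T^d$, or $\mathbb R^d$ with $e^{-\beta u_\eta}$ integrable.*

**Assumption 4.2 (Light tails).** *The measure $\pi^a$ is normalizable on $\mathbb R^d$, and $\mathbb E\exp(\|\nabla U(\theta+\eta Z,X)\|^2/G^2)\le e$ for independent $\theta\sim\pi^a$, $Z$ and $X$.*

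Assumption 4.2 holds for $G$-Lipschitz losses. It also covers the smooth dissipative losses of Anonymous (2026) when the data are sub-Gaussian. For those, split off the term $a\|\theta\|^2/2$ and use that gradients grow linearly while the Gibbs measure has Gaussian tails.

We next define general update rules. Fix $G>0$ and $m\ge1$.

- A *rule* is a Markov kernel $\nu(g_1,\dots,g_m;dy)$ from $B_G^m$ to $\mathbb R^d$. It turns $m$ independent stochastic gradients into a step. A minibatch average counts as one gradient.
- An *environment* is a probability measure $\rho$ with compact support in $B_G$, describing the law of a stochastic gradient. Its mean is $\bar g(\rho)$. The resulting step has law $\nu_\rho=\int\nu\,d\rho^{\otimes m}$.
- An *instance* is a loss $u\in C^\infty(\mathbb T^d)$ together with a weakly continuous family of environments $\rho_\theta$. These are supported in a common compact subset of $B_G$ and satisfy $\bar g(\rho_\theta)=\nabla u(\theta)$. The instance is *noise-free* if $\rho_\theta=[\nabla u(\theta)]$ for all $\theta$.

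At scale $\delta>0$, the rule generates the chain

$$\theta_{k+1}=\theta_k+\delta Y_{k+1},\qquad Y_{k+1}\sim\nu_{\rho_{\theta_k}}.\tag{6}$$

ZO methods take this form as $\eta\to0$, when finite differences become directional derivatives. For example, (2) with $\lambda\beta=b$ corresponds to $\delta=\lambda$ and $Y=-\widetilde G+\sqrt{2/b}\,\xi$.

**Assumption 4.3 (Regular rule).** *Let $M(g_1,\dots,g_m;p)=\int e^{\langle p,y\rangle}\nu(g_1,\dots,g_m;dy)$.*

*(i) For each $G'<G$ there are $R'>R>0$ such that $M$ is finite and continuous for $\|g_i\|\le G'$ and $\|p\|\le R'$, and $M>1$ there when $\|p\|=R$.*

*(ii) $\langle\bar g(\rho),\int y\,\nu_\rho(dy)\rangle<0$ whenever $\bar g(\rho)\ne0$.*

Part (i) says that steps have light tails and can go in every direction. Part (ii) says that the mean step is a descent direction. Unbiasedness, isotropy and reversibility are not assumed.

### 4.2 EXACTNESS AND NON-ASYMPTOTIC BOUNDS

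**Theorem 4.4.** *Let Assumption 4.1 hold. For every $\lambda\le1/(d\beta G^2)$, EXZO leaves $\pi_{\beta,\eta}$ invariant. If $\lambda\le1/(4d\beta G^2)$, then*

$$\chi^2(\mathcal L(\theta_k)\,\|\,\pi_{\beta,\eta})\le\Big(1-c\min\Big\{1,\frac{\lambda}{\beta C_{\rm P}}\Big\}\Big)^k\chi^2(\mathcal L(\theta_0)\,\|\,\pi_{\beta,\eta}).$$

*On $\mathbb R^d$, the same bound holds for the KL divergence with $C_{\rm LS}$ in place of $C_{\rm P}$.*

The bound has no bias term. A KL error of $\epsilon$ costs $O((1+d\beta^2G^2C_{\rm LS})\log(\mathrm{KL}_0/\epsilon))$ forward passes, where $\mathrm{KL}_0$ is the initial divergence.

**Theorem 4.5.** *Let Assumption 4.2 hold, let $K=G\sqrt{\beta/a}$, and let $s\le\min\{1,1/(2K)\}$. Write $\chi_0^2=\chi^2(\mathcal L(\theta_0)\|\pi^a)$, and let $C_{\rm P}$ be the Poincaré constant of $\pi^a$. Then WD-EXZO satisfies*

$$\mathrm{TV}(\mathcal L(\theta_k),\pi^a)\le\sqrt{1+\chi_0^2}\,\Big(e^{-ck\min\{1,\,s^2\sigma^2/C_{\rm P}\}}+\sqrt k\,e^{-1/(4sK)}\Big).$$

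Accuracy $\epsilon$ therefore costs $(1+K^2)(1+C_{\rm P}/\sigma^2)$ steps, up to factors polylogarithmic in this quantity, in $1+\chi_0^2$ and in $1/\epsilon$. In comparison, the ZOLD bound of Anonymous (2026) grows like $\epsilon^{-2}$. The excess-risk bound of Naldi et al. (2026) is quadratic in both $1/\epsilon$ and $C_{\rm LS}$, even with exact gradients.

For $G$-Lipschitz losses and $\theta_0\sim\mathcal N(0,\sigma^2I_d)$, Gaussian concentration gives $1+\chi_0^2\le e^{K^2}$. Moreover, $C_{\rm P}\le\sigma^2e^{K^2+4K}$ (Brigati & Pedrotti, 2024). In that case neither the step size nor the number of steps depends on $d$.

### 4.3 CHARACTERIZATION OF GLOBALLY CONSISTENT RULES

Call a rule *globally consistent* if, for every instance, the chains (6) have invariant laws $\mu_\delta$ with $\int u\,d\mu_\delta\to\min u$ as $\delta\to0$. This definition involves no rate, temperature or target distribution. The following is our main result.

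**Theorem 4.6.** *Let $d\ge2$ and $m=1$, and let the rule satisfy Assumption 4.3. The following are equivalent.*

*(a) The rule is globally consistent.*

*(b) There is $b>0$ such that, for every environment $\rho$,*

$$\int e^{\,b\langle\bar g(\rho),\,y\rangle}\,\nu_\rho(dy)=1.\tag{7}$$

*(c) There are $b>0$, a probability measure $\nu_0$, and a vector field $j$ with $\|j\|\le1/G$, such that $\nu(g;dy)=(1-\langle g,j(y)\rangle)\,\nu_0(dy)$ and*

$$\int f\,d\nu_0-f(0)=\frac1b\int\langle\nabla f,j\rangle\,d\nu_0\qquad\text{for all }f\in C_c^\infty(\mathbb R^d).\tag{8}$$

*(d) There is $b>0$ such that, for every instance and every $\delta>0$, the chain (6) preserves the Gibbs measure proportional to $e^{-bu/\delta}$.*

*Moreover, (a) implies (b) for every $m\ge1$. If (b) fails, there are an instance and $\epsilon_0>0$ such that $\int u\,d\mu_\delta\ge\min u+\epsilon_0$ for all small $\delta$ and all invariant laws $\mu_\delta$.*

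**Corollary 4.7.** *Let $d\ge2$.*

*(i) Suppose the step of a regular rule is the sum of an arbitrary term and an independent $\mathcal N(0,\Sigma)$ vector, with $\Sigma\ne0$ fixed. Then the rule is not globally consistent, for any $m$.*

*(ii) For each $b>0$ there are $u\in C^\infty(\mathbb T^d)$ and $\epsilon_0>0$ with the following property. Run ZOLD on $u$ with the full-batch two-point Gaussian estimator and $\lambda=b/\beta$. For all large $\beta$ and small $\eta$, its stationary expected loss is at least $\min u+\epsilon_0$.*

*(iii) Suppose a regular, globally consistent rule with $m=1$ has mean update $-\lambda g$ at scale $\delta$, and put $\beta=b/\delta$. Then $\lambda\le1/(d\beta G^2)$, which is the range in Theorem 4.4.*

Part (i) includes SGLD and layerwise normalized ZOLD with frozen normalization factors.

### 4.4 ANNEALING TO THE FLATTEST GLOBAL MINIMIZERS

On $\mathbb T^d$, let $\Gamma=\limsup_{\beta\to\infty}\beta^{-1}\log C_{\rm P}(\pi_{\beta,0})$. This is the critical depth of Holley et al. (1989), and it is at most $\max u-\min u$.

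**Corollary 4.8.** *Let Assumption 4.1 hold with $u\in C^4(\mathbb T^d)$. Fix $\tau\in(0,1)$ and $c_0>0$ with $c_0\Gamma<1$. Run EXZO from the uniform law with*

$$\beta_k=c_0\log(k+2),\qquad\eta_k=\beta_k^{-(1+\tau)/4},\qquad\lambda_k=1/(4d\beta_kG^2).$$

*Then $\mathrm{TV}(\mathcal L(\theta_k),\pi^\star_{\beta_k,\eta_k})\to0$. Moreover, $\theta_k$ converges in probability to the set of global minimizers of $u$ with the smallest Hessian trace.*

Appendix C proves Theorems 4.4 and 4.5 and Corollary 4.8. Appendix D proves Theorem 4.6 and Corollary 4.7.

## 5 ILLUSTRATIVE EXAMPLES

**Exactness in one dimension.** Take $u(\theta)=|\theta|$ and $\beta=s=1$, with exact derivatives. The Gibbs measure is the Laplace law, and EXZO always steps toward the origin. In stationarity $|\theta_k|$ is exponential, so $\theta_{k+1}=\pm(|\theta_k|-T)$ is a difference of two independent exponentials. It is again Laplace, although the step is as long as the target is wide.

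**EXZO as a rule.** Replace $D$ by $\langle g,w\rangle$, and put $\delta=s$ and $b=s\beta\le1/G$. For $\|p\|<1$, rotational symmetry gives

$$M(g;p)=\mathbb E_w\Big[\frac{1-b\langle g,w\rangle}{1-\langle p,w\rangle}\Big]=1+\varkappa(\|p\|)\,\langle p,\,p-bg\rangle$$

for a positive function $\varkappa$. Thus Assumption 4.3 holds with $bG'<R<R'<1$, and so does (7).

**The temperature of ZOLD.** Here $Y=-\langle g,Z\rangle Z+\sqrt{2/b}\,\xi$. The positive solution $\kappa$ of $\mathbb Ee^{\kappa\langle g,Y\rangle}=1$ satisfies

$$\frac\kappa b=\frac{\log(1+2\kappa\|g\|^2)}{2\kappa\|g\|^2}.\tag{9}$$

Hence $\kappa$ decreases strictly with $\|g\|$. ZOLD is hotter on steep slopes than on gentle ones, so it can leave a deep basin more easily than a shallower one.

## 6 CONCLUSION

For regular one-minibatch rules, finding global minima and sampling a Gibbs measure exactly are the same property. Gaussian noise injection excludes it. A random sign with an exponential step length attains it, at two forward passes per step.

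**Limitations and Future Directions.** Theorem 4.6 concerns a fixed, translation-invariant, memoryless rule whose scale tends to zero. It does not contradict guarantees for ZOLD in which $\lambda\beta\to0$, and the gap $\epsilon_0$ may be small when a rule is close to exact. Exactness needs a known Lipschitz bound. Mixing can still be exponentially slow in $\beta$, as it is for the diffusion. We have not run experiments. Rules with momentum or adaptive state remain to be classified.

## APPENDIX ROADMAP

- Section A discusses earlier work.
- Section B records consequences of the assumptions.
- Section C analyzes EXZO and WD-EXZO.
- Section D proves the characterization.

## A LITERATURE REVIEW

**Zeroth-order Langevin methods.** Roy et al. (2022), Naldi et al. (2026), Anonymous (2026) and Bruno & Lim (2026) bound the bias of Euler-type schemes. Annealing with injected noise and rapidly decreasing steps goes back to Gelfand & Mitter (1991). Maryak & Chin (2008) and arXiv:2612.19924 show that the noise of a ZO method can itself drive annealing, under conditions on that noise and through diffusion approximations. EXZO needs no diffusion limit and only a bound on the noise.

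**Exact and high-accuracy sampling.** The closest precedent for Theorem 4.4 is the Zig-Zag process with subsampling (Bierkens et al., 2019). In one dimension, the first-order version of (4) can be derived from it: raise the switching rate until the new velocity is independent of the old one, and record the position at the ticks of the Poisson clock. The rotation in (5) is that of the Boomerang sampler (Bierkens et al., 2020).

Gradient-dependent signs appear in Barker schemes (Livingstone & Zanella, 2022; Mauri & Zanella, 2024), and exponential increments in Jansons & Lythe (2000). Those schemes are biased unless corrected. Polylogarithmic dependence on the accuracy is already known for proximal samplers with inner rejection loops (Gopi et al., 2022; Fan et al., 2023; Chen et al., 2026), and we claim no improvement on their query counts. Our contraction argument uses the heat-flow estimate of Chen et al. (2022).

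**Selection among minima.** Landauer (1975) observed that a nonuniform temperature can reorder the stability of wells. Azizian et al. (2024) compute the resulting energies for SGD. Appendix D uses tilting and supermartingale arguments in the manner of Freidlin & Wentzell (2012), and (7) has the form of the equality of Jarzynski (1997). To our knowledge, the equivalence of global consistency and exact invariance is new.

## B CONSEQUENCES OF THE ASSUMPTIONS

**Lemma B.1.** *Let $\omega$ be uniform on $[-1,1]$ and independent of the other variables, and put $Z'=Z^\perp+\zeta\omega w$. Then $Z'$ is standard Gaussian and independent of $w$, and almost surely*

$$D=\mathbb E_\omega\langle w,\nabla U(\theta_k+\eta Z',X)\rangle.$$

*In particular, $\mathbb E[D\mid\theta_k,w]=\langle w,\nabla u_\eta(\theta_k)\rangle$. Under Assumption 4.1, $|D|\le G$.*

*Proof.* A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\zeta\omega\sim\mathcal N(0,1)$, and $Z'\sim\mathcal N(0,I_d)$ conditionally on $w$. The formula is the fundamental theorem of calculus on the segment joining the two probes in (3). The gradient exists almost surely by Rademacher's theorem. □

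For a regular rule, put $\Lambda(\rho,p)=\log\int e^{\langle p,y\rangle}\nu_\rho(dy)$.

**Lemma B.2.** *Consider environments supported in $\overline B_{G'}$, and $\|p\|\le R'$.*

*(i) $\Lambda$ is jointly continuous and strictly convex in $p$. If $\Lambda(\rho,p)\le0$, then $\|p\|<R$.*

*(ii) If $\bar g=\bar g(\rho)\ne0$, then $t\mapsto\Lambda(\rho,t\bar g)$ has a unique positive zero $\kappa(\rho)$. It is negative on $(0,\kappa(\rho))$ and has positive derivative at $\kappa(\rho)$. The map $\kappa$ is continuous.*

*(iii) $\nabla_p\Lambda([0],0)=0$.*

*Proof.* Continuity follows from that of $M$. If $\Lambda(\rho,\cdot)$ were not strictly convex, some projection $\langle n,Y\rangle$ with $\|n\|=1$ would be constant. Then $\Lambda(\rho,tn)$ would be linear in $t$, yet positive at both $t=\pm R$, which is impossible. Convexity, $\Lambda(\rho,0)=0$ and positivity on the sphere of radius $R$ give the rest of (i).

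In (ii), the function vanishes at $0$, has negative slope there by Assumption 4.3(ii), and is positive at $R/\|\bar g\|$. The claims follow from strict convexity and continuity.

For (iii), apply Assumption 4.3(ii) to $[\pm tn]$ and let $t\downarrow0$. □

Thus (7) says precisely that $\kappa$ is constant.

## C ANALYSIS OF EXZO

### C.1 PRELIMINARY RESULTS

**Lemma C.1.** *Let the flow $(\Phi_t)_{t\in\mathbb R}$ preserve a measure $\mathfrak m$. Let $h,\dot h\in L^1(\mathfrak m)$ satisfy $\frac d{dt}h(\Phi_tz)=\dot h(\Phi_tz)$. Then, for bounded $f$ and $s\in\mathbb R$,*

$$\int\mathbb E\,f(\Phi_{sT}z)\,(h+s\dot h)(z)\,\mathfrak m(dz)=\int fh\,d\mathfrak m.$$

*Proof.* By Fubini's theorem and the invariance of $\mathfrak m$, the left side equals

$$\int f(z)\int_0^\infty e^{-t}(h+s\dot h)(\Phi_{-st}z)\,dt\,\mathfrak m(dz).$$

The inner integrand is $-\frac d{dt}\big[e^{-t}h(\Phi_{-st}z)\big]$. The boundary term at time $t$ contributes at most $e^{-t}\|f\|_\infty\|h\|_1$, which tends to zero. □

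Let $Q_t$ denote convolution with $\mathcal N(0,tI_d)$.

**Lemma C.2.** *On $\mathbb R^d$ or $\mathbb T^d$,*

$$\chi^2(\mu Q_t\|\pi Q_t)\le\frac{\chi^2(\mu\|\pi)}{1+t/C_{\rm P}(\pi)}.$$

*On $\mathbb R^d$, the same holds for the KL divergence with $C_{\rm LS}(\pi)$.*

*Proof.* For bounded $f$ we have $\sqrt t\,\nabla Q_tf(\theta)=\mathbb E[f(\theta+\sqrt tZ)Z]$. Bessel's inequality gives $\operatorname{Var}f(\theta+\sqrt tZ)\ge t\|\nabla Q_tf(\theta)\|^2$. By the law of total variance and the Poincaré inequality,

$$\operatorname{Var}_{\pi Q_t}f\ge(1+t/C_{\rm P})\operatorname{Var}_\pi Q_tf.$$

Combine this with $(\mu Q_tf-\pi Q_tf)^2\le\chi^2(\mu\|\pi)\operatorname{Var}_\pi Q_tf$ and take the supremum over $f$. The KL statement is the forward-step estimate in the proof of Chen et al. (2022, Theorem 3). □

### C.2 PROOF OF THEOREM 4.4

Since $s\beta G=\sqrt{d\lambda\beta}\,G\le1$, the probabilities in (4) are well defined.

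*Invariance.* Condition on $w$. Take $\Phi_t\theta=\theta+tw$, let $\mathfrak m$ be Lebesgue measure, and put $h=e^{-\beta u_\eta}$, so that $\dot h=-\beta\langle w,\nabla u_\eta\rangle h$. By Lemma B.1, the chain moves from $\theta$ to $\Phi_{\pm sT}\theta$ with probability $(h\pm s\dot h)/(2h)$, and the sign is independent of $T$. Averaging Lemma C.1 over $\pm s$ proves invariance.

*Contraction.* If $s\beta G\le\frac12$, each sign has probability at least $\frac14$. The transition kernel $P$ then dominates one half of the kernel $\theta\mapsto\theta+sTw$.

Let $\varrho=\|Z\|/\sqrt d$, and let $t$ be uniform on $[\frac12,1]$. The density of $t\varrho$ at $r$ is $2\mathbb E[\varrho^{-1};\,r\le\varrho\le2r]$. This is at most $Ce^{-r}$ for a universal $C$:

- for $d\ge2$ it is at most $2e^{-r}\mathbb E[e^\varrho/\varrho]$, and this expectation is bounded uniformly in $d$;
- for $d=1$ it is at most $2e^{-r^2/2}$.

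By rotational symmetry, the law of $Tw$ dominates a universal multiple of the law of $tZ/\sqrt d$. Hence

$$P=c\,\mathbb E_t\,Q_{s^2t^2/d}+(1-c)P'$$

for some Markov kernel $P'$, and $s^2t^2/d\ge\lambda/(4\beta)$. Both divergences are jointly convex. Apply Lemma C.2 to the first term and data processing to the second, and use $\pi_{\beta,\eta}P=\pi_{\beta,\eta}$. □

### C.3 PROOF OF THEOREM 4.5

Write $\pi=\pi^a$, let $P$ be the kernel of (5), and put $A=s\beta\sigma\|\xi\|D$.

*One-step defect.* The rotation

$$\Phi_t(\theta,\xi)=(\theta\cos t+\sigma\xi\sin t,\ \xi\cos t-\sigma^{-1}\theta\sin t)$$

preserves $\mathcal N(0,\sigma^2I_d)\otimes\mathcal N(0,I_d)$. For $h=e^{-\beta u_\eta(\theta)}$ we have $s\dot h/h=-\mathbb E[A\mid\theta,\xi]$. By Lemma C.1, the signed kernel with unclipped weights $(1\pm A)/2$ preserves $\pi$. Therefore

$$\Delta:=\mathrm{TV}(\pi P,\pi)\le\mathbb E(|A|-\tfrac12)_+,\qquad\theta\sim\pi.$$

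Let $t=\sqrt2/(sK)$. Lemma B.1, Jensen's inequality and integration over $\xi$ give

$$\mathbb Ee^{\pm tA}\le\mathbb E\exp\big(\|\nabla U(\theta+\eta Z',X)\|^2/G^2\big)\le e.$$

Since $x_+\le e^{tx-1}/t$, we obtain $\Delta\le(2/t)e^{-t/2}\le e^{-1/(2sK)}$.

*Contraction.* Because of the clipping, $P$ dominates one half of the kernel with a fair sign. For $T\in[\frac12,1]$, that kernel is $Q_{\sigma^2\tan^2(sT)}$ followed by a scaling. As in Section C.2,

$$\chi^2(\mu P\|\pi P)\le\big(1-c\min\{1,s^2\sigma^2/C_{\rm P}\}\big)\,\chi^2(\mu\|\pi).$$

*Conclusion.* A maximal coupling provides a kernel $P''$ with $\pi PP''=\pi$ that moves a sample of $\pi P$ with probability $\Delta$. The corrected chain $PP''$ preserves $\pi$. By data processing, it contracts $\chi^2$ at the rate above.

Started from $\pi$, it makes a correction within $k$ steps with probability at most $k\Delta$. Started from $\mathcal L(\theta_0)$, this probability is at most $\sqrt{(1+\chi_0^2)k\Delta}$, by Cauchy–Schwarz. The two chains agree until the first correction. The bound follows from $\mathrm{TV}\le\sqrt{\chi^2}$. □

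### C.4 PROOF OF COROLLARY 4.8

Write $\pi_k=\pi_{\beta_k,\eta_k}$ and $x_k=\chi^2(\mathcal L(\theta_k)\|\pi_k)$. Since $\sup|u_{\eta_k}-u|\to0$, comparing densities gives $C_{\rm P}(\pi_k)\le e^{(\Gamma+o(1))\beta_k}$. Hence, for some $\alpha<1$ and all large $k$, the contraction factor in Theorem 4.4 is at most $1-k^{-\alpha}$.

The function $u_\eta$ is $G\sqrt d$-Lipschitz in $\eta$, so $\sup\pi_k/\pi_{k+1}\le1+C/k$. It follows that

$$1+x_{k+1}\le(1+C/k)\big(1+(1-k^{-\alpha})x_k\big).$$

For large $k$ this gives $x_{k+1}\le(1-k^{-\alpha}/2)x_k+C/k$, and therefore $x_k\to0$. Moreover, $\beta_k\sup|u_{\eta_k}-v|=O(\beta_k^{-\tau})$, so $\mathrm{TV}(\pi_k,\pi^\star_{\beta_k,\eta_k})\to0$.

Let $O$ be an open neighborhood of the set of flattest global minimizers, and let $\theta^\star$ belong to that set. By compactness, there is $c_O>0$ such that $v\ge v(\theta^\star)+c_O\eta^2$ outside $O$ for all small $\eta$. Within distance $1/\beta$ of $\theta^\star$, we have $\beta v\le\beta v(\theta^\star)+C$. Thus

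$$\pi^\star_{\beta,\eta}(O^c)\le C\beta^de^{-c_O\beta\eta^2}.$$

This tends to zero because $\beta\eta^2=\beta^{(1-\tau)/2}$. □

## D ANALYSIS OF GENERAL RULES

The main step is to show that a rule with nonconstant $\kappa$ fails. We build a landscape with two basins. The deeper one has a straight exit along which climbing is cheap. Every exit from the shallower one costs strictly more per unit of depth.

### D.1 AUXILIARY ESTIMATES

Fix an instance with environments supported in $\overline B_{G'}$. To cover finite $\eta$, we allow any Markov chains $\theta_{k+1}=\theta_k+\delta Y_{k+1}$ such that, as $\delta\to0$,

$$\Lambda_\delta(\theta,p):=\log\mathbb E\big[e^{\langle p,Y_{k+1}\rangle}\mid\theta_k=\theta\big]\longrightarrow\Lambda(\rho_\theta,p)\tag{10}$$

uniformly in $\theta$ and $\|p\|\le R'$. Since $R<R'$, the variables $e^{R\|Y\|}$ are then uniformly integrable. Steps tilted by any $\|p\|\le R$ have bounded variance, and the mean steps converge uniformly.

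Define

$$\mathcal C(\rho,q)=\max_{\|p\|\le R}\{\langle p,q\rangle-\Lambda(\rho,p)\}.$$

Call the velocity $q$ *admissible* for $\rho$ if the maximizer satisfies $\|p\|<R$.

Fix a nonempty open set $\mathcal O$. Let $I(\theta)$ be the infimum of all $V\ge0$ with the following property: there are a neighborhood of $\theta$ and $t_0<\infty$ such that, for all small $\delta$, the chain started anywhere in that neighborhood visits $\mathcal O$ within $t_0/\delta$ steps with probability at least $e^{-V/\delta}$. Clearly $I=0$ on $\mathcal O$.

**Lemma D.1.**

*(i) If $q$ is admissible for $\rho_{x+tq}$ for all $t\in[0,t_1]$, then*

$$I(x)\le I(x+t_1q)+\int_0^{t_1}\mathcal C(\rho_{x+tq},q)\,dt.$$

*(ii) $I$ is Lipschitz, with a constant depending only on the rule and $G'$. It is locally constant on every open set where $\rho_\theta=[0]$.*

*(iii) Let $u(x)<\ell$, and let $\mathcal K$ be the set of critical points of $u$ in the closure of the component of $\{u<\ell\}$ containing $x$. Then $I(x)\le\max_{\mathcal K}I$.*

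*Proof.* (i) Consider a thin tube around the segment. By (10) and strict convexity, for $\theta$ in the tube and small $\delta$, the function $\langle p,q\rangle-\Lambda_\delta(\theta,p)$ has an interior maximizer $p_\delta(\theta)$ on $\overline B_R$. While the chain is in the tube, tilt its step by the density

$$\exp\big(\langle p_\delta(\theta),Y\rangle-\Lambda_\delta(\theta,p_\delta(\theta))\big).$$

The tilted steps have mean exactly $q$ and bounded variance.

Start near $x$ and run $\lfloor t_1/\delta\rfloor$ steps. By Doob's inequality, with probability tending to one the tilted chain stays in the tube and ends in any prescribed neighborhood of $x+t_1q$. Furthermore, $\delta$ times the log-likelihood ratio is a Riemann sum of the maximal values plus a martingale of variance $O(\delta)$. With probability tending to one it is therefore at most $\int_0^{t_1}\mathcal C\,dt+\epsilon$, where $\epsilon\to0$ as the tube shrinks. Undo the tilt and apply the Markov property.

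(ii) The function $\Lambda$ is bounded, and it is uniformly positive on $\|p\|=R$. Hence all velocities of some fixed small length are admissible for all environments, at bounded cost. By (i), $I$ is finite and Lipschitz.

For $\rho=[0]$, Lemma B.2(iii) shows that $\Lambda\ge0$ and that the maximizer tends to $0$ with $q$. Thus $\mathcal C([0],q)=o(\|q\|)$. Traversing segments arbitrarily slowly in (i) gives the second claim.

(iii) Let $\mathsf m(\theta)=\nabla_p\Lambda(\rho_\theta,0)$. During $t_0/\delta$ untilted steps, the largest jump tends to zero in probability. Uniformly over those steps,

$$u(\theta_k)-u(\theta_0)=\delta\sum_{i<k}\langle\nabla u,\mathsf m\rangle(\theta_i)+o_{\mathbb P}(1).$$

The summands are nonpositive, so a chain started near $x$ stays in the component with high probability. Within the component, the summands are bounded away from zero outside any neighborhood of $\mathcal K$. For large $t_0$, the chain therefore enters that neighborhood with probability tending to one. Cover $\mathcal K$ by finitely many neighborhoods from the definition of $I$, and apply the strong Markov property. □

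### D.2 A LANDSCAPE ON WHICH THE RULE FAILS

**Proposition D.2.** *Let $d\ge2$, and suppose $\kappa(\rho')<\kappa(\rho_2)$ for two environments with nonzero means. Then there are an instance and a set $\Omega$ with $\inf_\Omega u>\min u$, such that $\mu_\delta(\Omega)\to1$ for all invariant laws of all chains satisfying (10). If $\rho'$ and $\rho_2$ are point masses, the instance is noise-free.*

*Proof.* We construct $u$ on $\mathbb R^d$, constant outside a bounded set, and periodize it with a large period. Dividing $\theta$, $u$ and $\delta$ by the period then gives an instance on $\mathbb T^d$. We write $\rho^g$ for the translate of $\rho$ that has mean $g$.

*Step 1: the shallow basin.* Let $g_2=\bar g(\rho_2)$ and $z_2=-g_2/\|g_2\|^2$, and put

$$c_2(\theta)=\|g_2\|\,\|\theta-z_2\|-1.$$

Then $c_2(0)=0$ and $\nabla c_2(0)=g_2$. Choose $r<\|z_2\|/4$ so small that, on $\overline B_{3r}$, the translate $\rho_2^{\nabla c_2(\theta)}$ is an environment with $\kappa>\kappa(\rho')$.

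For $\theta\ne z_2$, let $\tilde\rho_\theta$ be this translate on $\overline B_{2r}$, the point mass $[\nabla c_2(\theta)]$ outside $B_{3r}$, and a continuously varying mixture of the two in between. These environments and $\rho'$ form a compact family with nonzero means. Let $\rho_1$ minimize $\kappa$ over this family, and put $\kappa_1=\kappa(\rho_1)$ and $g_1=\bar g(\rho_1)$. Fix $G'<G$ such that the family is supported in a compact subset of $B_{G'}$.

By Lemma B.2, $\Lambda(\tilde\rho_\theta,\kappa_1\nabla c_2)\le0$ for all $\theta\neq z_2$, with strict inequality on $\overline B_{2r}$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $B_r$ and supported in $B_{2r}$. For all small $h>0$, the function $\psi=c_2+h\chi$ then satisfies

$$\nabla\psi(\theta)\ne0,\qquad\Lambda(\tilde\rho_\theta,\kappa_1\nabla\psi(\theta))\le0\qquad(\theta\ne z_2).\tag{11}$$

*Step 2: the deep basin.* Let $q=\nabla_p\Lambda(\rho_1,\kappa_1g_1)$. This velocity is admissible for $\rho_1$, and

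$$\mathcal C(\rho_1,q)=\kappa_1\langle g_1,q\rangle>0.\tag{12}$$

Let $\Pi$ be the orthogonal projection onto $q^\perp$, and put

$$c_1(\theta)=\sqrt{\langle g_1,\theta-z_1\rangle^2+\iota^2\|\Pi(\theta-z_1)\|^2}-(1+h/2).$$

The square root is a norm of $\theta-z_1$, because $\langle g_1,q\rangle\neq0$. Fix $\iota>0$ so small that $\|\nabla c_1\|\le G'$. On the ray $z_1+tq$, $t>0$, we have $\nabla c_1=g_1$.

Choose $z_1$ to be a large positive multiple of $g_2$, and let $B$ be the closed ball with center $z_1$ and radius $\|z_1\|$. We take $z_1$ so large that, for all $h\le1$, the set $\{c_1\le1\}$ lies in the interior of $B$ and in $\{c_2>1\}$.

The ball $B$ meets $\{c_2\le0\}$ only at the origin. We can therefore fix $h\in(0,\frac12)$ such that (11) holds and

$$\|g_2\|\operatorname{dist}(\theta,B)\ge2h\qquad\text{whenever }c_2(\theta)\le h\text{ and }\|\theta\|\ge r.\tag{13}$$

*Step 3: gluing.* Let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ may depend on all earlier choices. Let $|\cdot|_\varepsilon$ be smooth, even and convex, equal to $|\cdot|$ outside $(-\varepsilon,\varepsilon)$, with slope in $(-1,1)$ inside. Define

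$$x\wedge_\varepsilon y=\tfrac12(x+y-|x-y|_\varepsilon),\qquad x\vee_\varepsilon y=\tfrac12(x+y+|x-y|_\varepsilon).$$

Put $\tilde c_i=c_i\vee_\varepsilon(\min c_i+2\varepsilon)$ for $i=1,2$, and

$$c_3=\big(\|g_2\|(\|\theta-z_1\|-\|z_1\|)-3\varepsilon\big)\vee_\varepsilon0,$$

$$u=\big((\tilde c_2\wedge_\varepsilon c_3)\wedge_\varepsilon1\big)+\big(\tilde c_1\wedge_\varepsilon0\big).$$

The second summand of $u$ vanishes outside $\{c_1<\varepsilon\}$, and the first vanishes on a neighborhood of that set. Hence $u$ is smooth, $\|\nabla u\|\le G'$, and $u=1$ outside a bounded set. Also, $\min u=-1-h/2+2\varepsilon$.

The critical set of $u$ consists of:

- the two bottoms $N_i=\{c_i\le\min c_i+\varepsilon\}$;
- the plateau $F=\{c_3=0,\ c_2\ge\varepsilon,\ c_1\ge\varepsilon\}$;
- the top $\{u=1\}$.

Indeed, at any other critical point we would have $|\tilde c_2-c_3|<\varepsilon$, with $\nabla c_2$ and $\nabla c_3$ nonzero and opposite in direction. Such a point lies on the segment from $z_2$ to $z_1$, outside $\{c_3=0\}$. There $\tilde c_2<-2\varepsilon$ and $c_3\ge0$, a contradiction.

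The plateau is a ball from which a small lens at the boundary and an interior ellipsoid have been removed. Since $d\ge2$, its interior is connected and dense in it.

Put

$$\Omega=\{\psi<h-2\varepsilon\},\qquad\mathcal O=\{c_2<-1+4\varepsilon\}.$$

On $\overline\Omega\cap B_r$ we have $c_2\le-2\varepsilon$. On the rest of $\overline\Omega$, (13) gives $c_3\ge2h-3\varepsilon$, while $c_2\le h$. Thus $u=\tilde c_2\ge-1$ near $\overline\Omega$, so $\inf_\Omega u>\min u$. Moreover, $u=c_2$ near the compact shell $\overline\Omega\setminus\mathcal O$.

Let $J$ be the part of the ray $z_1+tq$ on which $\min c_1+4\varepsilon\le c_1\le-2\varepsilon$. Near $J$ we have $u=c_1$.

Define $\rho_\theta=\tilde\rho_\theta$ on the shell and $\rho_\theta=\rho_1$ on $J$. Outside thin neighborhoods of these two sets, put $\rho_\theta=[\nabla u(\theta)]$. Within those neighborhoods, mix this point mass continuously with $\tilde\rho_\theta$ or with $\rho_1^{\nabla u(\theta)}$, respectively. This defines an instance with $\rho_\theta=[0]$ on the plateau and on the top. It is noise-free if $\rho'$ and $\rho_2$ are point masses.

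*Step 4: reaching $\mathcal O$.* Suppose $u(x)<0$ and $c_1(x)\ge\varepsilon$. Since $u=0$ on $\{c_1=\varepsilon\}$, Lemma D.1(iii) with $\ell\in(u(x),0)$ involves only critical points in $N_2\subset\mathcal O$. Hence $I(x)=0$. Such points $x$ accumulate at points of $F$, so $I=0$ on $F$ by Lemma D.1(ii).

One end of $J$ is within $O(\varepsilon)$ of every point of $N_1$, and the other is within $O(\varepsilon)$ of $F$. By Lemma D.1(i)–(ii) and (12),

$$I\le V_*:=\kappa_1(1+h/2)+O(\varepsilon)\qquad\text{on }N_1.$$

Lemma D.1(iii) extends this bound to $\{u<1\}$, and part (ii) extends it to the top. By compactness there is $t_0$ such that, from every starting point and for small $\delta$,

$$\mathbb P(\text{visit }\mathcal O\text{ within }t_0/\delta\text{ steps})\ge e^{-(V_*+\varepsilon)/\delta}.\tag{14}$$

*Step 5: staying in $\Omega$.* Let $\varphi=(1-\varepsilon)\kappa_1(\psi-h+2\varepsilon)$, so that $\Omega=\{\varphi<0\}$. By (11) and Lemma B.2(i), $\varphi$ is $R$-Lipschitz on $\mathbb R^d$, and $\Lambda(\rho_\theta,\nabla\varphi)<0$ on the compact shell. By (10) and uniform integrability, for small $\delta$ the quantity

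$$\mathbb E\exp\big((\varphi(\theta+\delta Y)-\varphi(\theta))/\delta\big)$$

is at most $1$ on the shell. It is bounded by a constant $C\ge1$ on $\mathcal O$. On $\mathcal O$ we also have

$$\varphi\le-V^*,\qquad V^*:=(1-\varepsilon)\kappa_1(1+h-6\varepsilon).$$

Let $f$ be the periodic function equal to $e^{\varphi/\delta}$ on $\Omega$ and to $1$ outside the translates of $\Omega$. Then $f\le\min\{1,e^{\varphi/\delta}\}$ on $\mathbb R^d$. The transition operator therefore satisfies $Pf\le f+Ce^{-V^*/\delta}$ everywhere. For every starting point in $\mathcal O$,

$$\mathbb P(\theta_n\notin\Omega)\le\mathbb Ef(\theta_n)\le C(n+1)e^{-V^*/\delta}.\tag{15}$$

*Step 6: conclusion.* Fix $\varepsilon$ so small that $V_*+\varepsilon<V^*$. Choose $V$ strictly between these numbers, and let $n=\lceil e^{V/\delta}\rceil$. By (14), the chain visits $\mathcal O$ before time $n$ with probability tending to one. By (15) and the strong Markov property, $\mathbb P(\theta_n\in\Omega)\to1$ uniformly over starting points. Starting from $\mu_\delta$ gives $\mu_\delta(\Omega)\to1$. □

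### D.3 PROOF OF THEOREM 4.6

*(a) ⇒ (b).* If (b) fails, then $\kappa$ is not constant, and Proposition D.2 applies. This argument holds for every $m$, so it also proves the final assertions of the theorem.

*(b) ⇒ (c).* Let $\rho$ and $\tilde\rho$ have the same mean $g_0$, and fix $g\in B_G$. For small $t>0$, the point $g'=(g-tg_0)/(1-t)$ lies in $B_G$. Both $t\rho+(1-t)[g']$ and $t\tilde\rho+(1-t)[g']$ have mean $g$. Since $m=1$, the map $\rho\mapsto\nu_\rho$ is linear, so (7) yields

$$\int e^{b\langle g,y\rangle}\,d\nu_\rho=\int e^{b\langle g,y\rangle}\,d\nu_{\tilde\rho}.$$

These moment generating functions agree near the origin, so $\nu_\rho=\nu_{\tilde\rho}$. Hence $g\mapsto\nu(g;\cdot)$ is affine.

Write $\nu(g;\cdot)=\nu_0-\langle g,\mathbf j\rangle$ for a vector measure $\mathbf j$. Nonnegativity for all $g\in B_G$ forces $\mathbf j=j\nu_0$ with $\|j\|\le1/G$. For point masses, (7) now reads

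$$\int e^{\langle p,y\rangle}\,d\nu_0-1=\frac1b\int\langle p,j(y)\rangle\,e^{\langle p,y\rangle}\,d\nu_0,\qquad p=bg.$$

Both sides are analytic in $p\in\mathbb C^d$ when $\operatorname{Re}p$ is small. The identity therefore holds for all imaginary $p$, and Fourier inversion gives (8).

*(c) ⇒ (d).* Since $\nu_0$ has exponential tails, a cutoff extends (8) to smooth $f$ for which $f$ and $\nabla f$ grow at most polynomially. Let $\pi\propto e^{-bu/\delta}$ and $f\in C^\infty(\mathbb T^d)$. Integration by parts gives

$$\int f(\theta+\delta y)\,\nabla u(\theta)\,\pi(d\theta)=\frac\delta b\int\nabla f(\theta+\delta y)\,\pi(d\theta).$$

Because $\nu$ is affine, $\nu_{\rho_\theta}=\nu(\nabla u(\theta);\cdot)$. Therefore

$$\int Pf\,d\pi=\iint\Big(f(\theta+\delta y)-\frac\delta b\langle\nabla f(\theta+\delta y),j(y)\rangle\Big)\,\nu_0(dy)\,\pi(d\theta)=\int f\,d\pi.$$

The last equality is (8) applied to $y\mapsto f(\theta+\delta y)$.

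*(d) ⇒ (a).* By Laplace's principle, the Gibbs measures concentrate on the global minimizers as $\delta\to0$. □

### D.4 PROOF OF COROLLARY 4.7

(i) Suppose (7) holds. Choose $g\in B_G$ with $g^\top\Sigma g>0$, and let $\rho_t=(1-t)[0]+t[g]$. For $\mathcal S\subseteq\{1,\dots,m\}$, let $g_{\mathcal S}$ be the tuple with $g$ in the positions $\mathcal S$ and $0$ elsewhere. For $t\in(0,1)$, (7) states that

$$\sum_{\mathcal S}t^{|\mathcal S|}(1-t)^{m-|\mathcal S|}\,M(g_{\mathcal S};\,btg)=1.$$

The left side is analytic in a strip around the imaginary axis, so the identity also holds at $t=ix$ for all real $x$. There the Gaussian factor bounds the modulus of the left side by

$$(1+2|x|)^m\,e^{-b^2x^2g^\top\Sigma g/2}.$$

This tends to zero as $x\to\infty$, a contradiction. By Theorem 4.6, the rule is not globally consistent.

(ii) Choose $G$ with $bG^2<\frac14$, and put $R=bG$ and $R'=2bG$. Consider the rule $Y=-\langle g,Z\rangle Z+\sqrt{2/b}\,\xi$. Its mean is $-g$. Its moment generating function is finite and continuous for $\|p\|\le R'$, because $R'G<\frac12$. Jensen's inequality gives

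$$M(g;p)\ge\exp\big(\|p\|^2/b-\langle p,g\rangle\big)>1\qquad\text{for }\|p\|=R.$$

The rule is therefore regular. By (9), $\kappa$ is not constant on point masses, so Proposition D.2 provides a noise-free instance.

For its loss $u$, the two-point estimator is

$$\frac{u(\theta+\eta Z)-u(\theta-\eta Z)}{2\eta}\,Z.$$

It has norm at most $G\|Z\|^2$, and as $\eta\to0$ it converges to $\langle\nabla u(\theta),Z\rangle Z$ uniformly in $\theta$. Dominated convergence gives (10) with $\delta=\lambda$, along any sequence with $\beta\to\infty$ and $\eta\to0$. Proposition D.2 then yields the claim.

(iii) Put $\alpha=\lambda/\delta$. In the representation (c), the condition on the mean gives $\int y\,j(y)^\top d\nu_0=\alpha I_d$. Apply the extension of (8) to $f(y)=\sqrt{\|y\|^2+\epsilon^2}$ and let $\epsilon\to0$. This gives $\int\|y\|\,d\nu_0\le1/(bG)$. Hence

$$d\alpha=\int\langle y,j(y)\rangle\,d\nu_0\le\frac1{bG^2},$$

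and so $\lambda\beta=\alpha b\le1/(dG^2)$. □
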